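# Who Chooses the Model? The Optimal Influence of Byzantine Workers in Non-Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributed learning algorithm is called Byzantine resilient if it reaches an approximate critical point although $f$ of its $n$ workers misbehave. This leaves open who decides *which* critical point is reached. We define the *influence* of the Byzantine workers as the largest change they can cause in the expectation of a bounded Lipschitz function of the learned model. We determine its optimal value over all resilient algorithms, assuming only smoothness and bounded variance.

Consider $d$ parameters, $T=d^a$ steps, and a target squared gradient norm slightly below $1/\log^2 d$. The optimal influence is $f/n+o(1)$ for every $0<a<1$, and $d^{o(1)}\sqrt{d/T}$ for every $a>1$. Thus, until the number of steps reaches the dimension, no aggregation scheme protects the model better than letting one random worker train it. In this regime the Byzantine workers can select among $2^{d^{1-a-o(1)}}$ distant regions of nearly optimal models, none of which is likely to be approached without an attack. They do so while following the protocol, by fixing their data in advance. For convex losses the obstruction disappears.

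## 1. Introduction

Distributed SGD lets a server train a model from the stochastic gradients of many workers. A single *Byzantine* worker (Lamport et al., 1982) can derail it, which has motivated a long list of robust aggregation rules. Farhadkhani et al. (2022) unified their analysis in the RESAM framework. They showed that if workers send momentums and the server applies any *resilient averaging* rule, the squared gradient norm decreases as $1/\sqrt T$ for every $f<n/2$. With a suitable rule, this rate does not depend on the dimension.

Two features of that work point to a stronger goal. Its experiments are judged by how closely they reproduce a run without attack. Its *sanity check* observes that, without noise, resilient averaging is a majority vote, so the Byzantine workers have no effect at all. The convergence theorem promises much less: some critical point, possibly one selected by the adversary.

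The difference is real. Take a constant loss on $\mathbb R$, Gaussian gradient noise, three workers and the median rule. Let the learning rate $\gamma$ and the quantity $1-\beta$, where $\beta$ is the momentum coefficient, be of order $T^{-1/2}$, as in RESAM. One worker who always reports a large value biases the median by order $\sqrt{1-\beta}$. This moves the expected output by order $\gamma T\sqrt{1-\beta}\asymp T^{1/4}$. When many models fit the data and behave differently elsewhere, such control matters: it is what backdoor attacks exploit (Bagdasaryan et al., 2020).

We therefore ask whether some algorithm can keep noisy Byzantine workers from choosing the model, and at what cost.

### 1.1 Our Contributions

We answer this question for identically distributed workers, and for servers with unlimited memory, computation and private randomness.

**(a) A universal attack.** Until $T$ is nearly linear in $d$, every resilient algorithm lets $f$ workers choose among exponentially many regions of models, with probability at least about $f/n$ (Theorem 1). Up to a factor $\log d$, these regions are as far from each other, and from the attack-free output, as the whole training path is long.

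**(b) Matching algorithms.** A randomly chosen worker whose result is verified by resilient averaging attains $f/n$ (Theorem 3). Beyond $T\approx d$, RESAM with Gaussian perturbations has influence of order $\sqrt{d/T}$ (Theorem 2), and this decay is optimal.

**(c) The role of non-convexity.** For convex losses, the influence can be made arbitrarily small in a number of steps independent of $d$ (Proposition 1).

**Technical significance.** An accurate high-dimensional estimate carries a faint trace of the noise in its data. In convex problems this trace is geometrically negligible. Our main construction is a smooth non-convex loss whose approximate critical points *all* display that trace, magnified by a factor close to $\sqrt d$. The construction loses only logarithmic factors in dimension, smoothness and depth, which is why the threshold is sharp.

### 1.2 Closely Related Work

**Convergence rates.** The momentum analyses of Karimireddy et al. (2021) and Farhadkhani et al. (2022) were sharpened and extended by Allouah et al. (2023), Shi et al. (2025) and Ruan et al. (2026). For general non-convex losses, these works bound the gradient norm. To our knowledge, the optimal control over the model itself has not been determined.

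**Universal poisoning.** Mahloujifar et al. (2019) show that, when aggregation is deterministic, $f$ of $n$ parties can raise the probability of any property of the output from $\pi$ to $\pi^{1-f/n}$. This is weak when $\pi$ is tiny, and a protocol may be designed to have a concentrated output. We show that non-convexity *forces* a vulnerability on every resilient algorithm, randomized or not, in regions whose attack-free probability is negligible.

**Fingerprinting and replicability.** Our tracing step is a Gaussian form of the fingerprinting method (Bun et al., 2014; Dwork et al., 2015). Dimension-dependent costs are known for exact notions of stability, such as differential privacy and replicability (Hopkins et al., 2024). Those notions count arbitrarily small changes of the output, and they are costly already for mean estimation. Proposition 1 shows that no such convex problem can yield our lower bound. Ahn et al. (2022) study reproducibility in parameter distance for convex losses.

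**Defense by noise.** Adding noise to limit poisoning is a known idea (Ma et al., 2019; Sun et al., 2019; Xie et al., 2021; Saxena et al., 2026). Theorem 2 combines it with the momentum drift bound of RESAM.

### 1.3 Paper Outline

Section 2 states the problem and Section 3 describes two algorithms. Section 4 presents the results, and Section 5 discusses their limits. Appendix A outlines the lower bound, Appendix B proves it, and Appendix C proves the remaining statements.

## 2. Problem Statement

A trusted server and $n$ workers seek a critical point of a differentiable loss $Q:\mathbb R^d\to\mathbb R$. We assume that $Q$ has a minimum $Q^*$ and that $Q(0)-Q^*\le\Delta$.

### 2.1 Algorithms and Attacks

An algorithm runs for $T$ steps. In each step, the server sends each worker a point $\theta$. An honest worker computes a stochastic gradient $\nabla Q(\theta)+u$ and replies with any prescribed function of its history. Given the past, the noise $u$ is distributed as $U(\theta)$, independently across workers. The server finally outputs $\widehat\theta$.

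An *attack* consists of a set $B$ of at most $f<n/2$ workers, fixed before the run, and a strategy for their replies. The strategy may depend on the problem and on everything that has happened, including the current honest gradients. It cannot depend on coins that the server has not yet tossed. We write $\mathbb P_0$ and $\mathbb E_0$ for the run in which all workers are honest.

### 2.2 Classical Assumptions

**Assumption 1** (Smoothness). The gradient $\nabla Q$ is $L$-Lipschitz.

**Assumption 2** (Bounded variance). For all $\theta$, $\mathbb E[U(\theta)]=0$ and $\mathbb E\|U(\theta)\|^2\le\sigma^2$.

A *problem* is a pair $(Q,U)$ satisfying these conditions. The algorithm may know $d,n,f,L,\Delta$ and $\sigma$.

### 2.3 Resilience and Influence

**Definition 1** (Farhadkhani et al., 2022). An algorithm is *$(f,\epsilon)$-resilient* if $\mathbb E\|\nabla Q(\widehat\theta)\|^2\le\epsilon$ for every problem and every attack.

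**Definition 2** (Influence). For $r\ge0$, an *$r$-test* is a Borel function $\phi:\mathbb R^d\to[0,1]$ with $r|\phi(\theta)-\phi(\theta')|\le\|\theta-\theta'\|$ for all $\theta,\theta'$. The *influence at scale $r$* of the Byzantine workers on an algorithm is

$$\mathrm{Inf}_r:=\sup\Big(\mathbb E_{\rm attack}[\phi(\widehat\theta)]-\mathbb E_0[\phi(\widehat\theta)]\Big),$$

where the supremum is over problems, attacks and $r$-tests. We denote by $\rho_r^*$ the infimum of $\mathrm{Inf}_r$ over all $(f,\epsilon)$-resilient algorithms with $T$ steps.

A test can be, for instance, the model's loss on an input absent from training. The influence is non-increasing in $r$, and $\mathrm{Inf}_0$ is a total variation distance. Our non-convex upper bounds hold for $r=0$. Our lower bounds hold for $r$ within a logarithm of $\Delta/\sqrt\epsilon$, which is the greatest distance gradient flow can travel before its squared gradient norm falls to $\epsilon$.

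## 3. Limiting Influence by Resilient Averaging

### 3.1 Aggregation Rules

Following Allouah et al. (2023), a rule $F$ is *$(f,\kappa)$-robust* if, for all inputs and every set $S$ of $n-f$ indices,

$$\|F(x_1,\dots,x_n)-\overline x_S\|^2\le\frac{\kappa}{n-f}\sum_{i\in S}\|x_i-\overline x_S\|^2,$$

where $\overline x_S$ is the average over $S$. We write $\overline\kappa:=\kappa+1/(n-f)$.

An *$(f,\lambda)$-resilient averaging* rule is one whose distance to $\overline x_S$ is at most $\lambda\max_{i,j\in S}\|x_i-x_j\|$. Such a rule is $(f,2\lambda^2(n-f))$-robust, so our algorithms accept every rule of RESAM. For all $f<n/2$, the coordinate-wise trimmed mean has $\kappa=\frac{6f}{n-2f}\big(1+\frac f{n-2f}\big)$ (Allouah et al., 2023).

### 3.2 Perturbed Momentum

> **Algorithm 1** (target $\epsilon$, perturbation level $\nu\ge0$)
>
> Set $\gamma=9\Delta/(\epsilon T)$, $\beta=1-8\gamma L$, $\theta_1=0$ and $m_0^{(i)}=0$. In each step $t=1,\dots,T$:
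>
> 1. Each honest worker $i$ computes a stochastic gradient $g_t^{(i)}$ at $\theta_t$ and sends $m_t^{(i)}=\beta m_{t-1}^{(i)}+(1-\beta)g_t^{(i)}$.
> 2. The server computes $R_t=F(m_t^{(1)},\dots,m_t^{(n)})$, then draws $\zeta_t\sim\mathcal N(0,I_d)$ and sets $\theta_{t+1}=\theta_t-\gamma(R_t+\nu\zeta_t)$.
>
> Output a uniformly random element of $\theta_1,\dots,\theta_T$.

For $\nu=0$, this is the RESAM algorithm.

### 3.3 Random Committee

The second algorithm delegates training and checks the result. Its selection step follows the two-phase method of Ghadimi and Lan (2013).

Let $\epsilon':=\epsilon/1600$, and let $J$ be the least odd integer with $(J+2)2^{-J}\le\eta/2$. To *probe* a point with a group of workers and a rule, each worker averages $\lceil2\overline\kappa\sigma^2/\epsilon'\rceil$ stochastic gradients at that point, and the server records the norm of the aggregate. This is repeated $J$ times, and the probe returns the median norm. Here $\overline\kappa$ refers to the group and rule used; it equals $1/b$ for the plain average of $b$ workers.

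> **Algorithm 2** (target $\epsilon$, committee size $b$, tolerance $\eta$)
>
> 1. Choose $b$ workers uniformly at random.
> 2. Using only these workers and plain averaging, run Algorithm 1 a total of $J$ times with target $\epsilon'$ and $\nu=0$. Probe each output, and keep the one with the smallest value.
> 3. Probe that point using all workers and $F$. Output it if the value is at most $\sqrt\epsilon/2$.
> 4. Otherwise, output the result of Algorithm 1 with all workers, rule $F$, target $\epsilon'$ and $\nu=0$.

## 4. General Influence Theorems

### 4.1 Formal Statements

Our main result is a lower bound for all algorithms. For a small universal constant $c_*>0$ and a parameter $\eta$, define

$$r_o:=\frac{c_*\sqrt\eta\,\Delta}{\sqrt\epsilon\,\log d},\qquad T_o:=\frac{c_*\eta\,\sigma^2}{\epsilon\log^2d},\qquad\rho_o:=\frac{f}{f+(n-f)\min\{1,T/T_o\}}\ \ge\ \frac fn.$$

**Theorem 1.** *Let $d\ge1/c_*$, $n\le d$, $1\le f<n/2$, $\eta\in[1/d,1/2]$ and $\epsilon\le c_*\eta\min\{L\Delta,\sigma^2\}/\log^2d$. Consider any $(f,\epsilon)$-resilient algorithm with $T$ steps.*

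*(a) Let $k\ge1$ be an integer such that*

$$k\,n^2\,(1+T/T_o)\le c_*\,d/\log^8d.$$

*Then there exist a problem, a set $B$ of $f$ workers, and Borel sets $A_1,\dots,A_{2^k}$ with the following properties.*

- *The sets are at pairwise distance at least $r_o$, and $Q-Q^*\le\Delta/\log d$ on each of them.*
- *Without attack, $\mathbb P_0\big(\mathrm{dist}(\widehat\theta,\bigcup_jA_j)<r_o\big)\le d^{-2}$.*
- *For each $j$, some attack by $B$ achieves $\mathbb P(\widehat\theta\in A_j)\ge(1-\eta)\rho_o$.*

*In particular, $\mathrm{Inf}_{r_o}\ge(1-2\eta)\rho_o$.*

*(b) If $T\ge d\,T_o$, then*

$$\mathrm{Inf}_{r_o}\ge\frac{c_*}{n^2\log^4T}\sqrt{\frac{d\,T_o}{T}}-e^{-\sqrt d}.$$

*Idea of the proof.* The data are noisy copies of a hidden vector $\mu\in\mathbb R^D$, with $D\approx d/\log^2d$. The proof rests on two facts.

1. Any estimate $Y$ that correlates with $\mu$ also correlates with the noise of some worker. If a random set of $f$ workers fix their noise in advance, the server cannot distinguish them from the others. With probability about $f/n$, the traced worker is therefore one of them.
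2. We build a valley whose floor is indexed by a depth $\tau$ and by an estimate $y$ near $\mu$. At depth $\tau$, small distances between estimates are stretched by $2^\tau$. The loss slopes toward greater depth inside the valley and toward smaller depth outside it. All approximate critical points lie at the deep end, where the stretch is of order $\sqrt D$.

The trace of the first fact thus survives a large displacement of the model. Different choices of noise lead to distant regions. ∎

We now turn to upper bounds, for any $(f,\kappa)$-robust rule $F$ and any $0\le f<n/2$.

**Theorem 2.** *Suppose that*

$$T\ge T_1(\epsilon):=\frac{72L\Delta}{\epsilon}+\frac{864\,\overline\kappa L\Delta\sigma^2}{\epsilon^2}.$$

*Then Algorithm 1 is $(f,\epsilon)$-resilient whenever $\nu^2\le\epsilon/(6\gamma Ld)$. If $\nu^2$ equals this bound, then*

$$\mathrm{Inf}_0\le\sqrt{2\mathcal K},\qquad\text{where}\quad\mathcal K:=\frac{1944\,\kappa\,\sigma^2L^2\Delta^2}{\epsilon^3}\cdot\frac dT.$$

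*In that case, if each of $2^k$ disjoint sets contains the output with probability at least $\rho$ under some attack, then $k\le(1+\mathcal K/\log2)/\rho$.*

**Theorem 3.** *Let $\epsilon\le L\Delta$, $1\le b\le n$ and $\eta\in(0,1)$. Algorithm 2 is $(f,\epsilon)$-resilient and has $\mathrm{Inf}_0\le bf/n+\eta$. Its number of steps is*

$$O\left(\log^2\frac2\eta\cdot\left(\frac{L\Delta}{\epsilon}+\Big(\frac1b+\overline\kappa\Big)\frac{L\Delta\sigma^2}{\epsilon^2}\right)\right).$$

**Proposition 1.** *Restrict the problems to convex losses. For all $\epsilon\le L\Delta$ and $r,\eta>0$, some $(f,\epsilon)$-resilient algorithm has $\mathrm{Inf}_r\le\eta$ and uses a number of steps polynomial in $\overline\kappa,L,\Delta,\sigma,1/\epsilon,1/r,1/\eta$, independent of $d$.*

Together, these results locate a sharp threshold.

**Corollary 1.** *Fix $n$, $1\le f<n/2$, positive $L,\Delta,\sigma$, and $r\ge0$. Let $d\to\infty$ with $\epsilon=d^{-o(1)}$, $\epsilon\log^2d\to0$ and $T=\lceil d^a\rceil$. Then*

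$$\rho_r^*=\begin{cases}f/n+o(1)&\text{if }0<a<1,\\[2pt] d^{-(a-1)/2+o(1)}&\text{if }a>1.\end{cases}$$

*For convex losses and $r>0$, the optimal influence tends to $0$ for every $a>0$.*

### 4.2 Analysis & Discussion

**A long plateau.** In Corollary 1, resilience needs only $d^{o(1)}$ steps. Any further budget up to $d^{0.99}$ steps leaves the optimal influence at $f/n$, however it is spent.

**The adversary controls $d/T$ bits.** Let $0<a<1$, and count the choices that the adversary can impose with probability $f/(2n)$ each. Theorem 1(a) provides $d^{1-a-o(1)}$ bits of choice against every algorithm. Theorem 2 shows that Algorithm 1 concedes at most $d^{1-a+o(1)}$ bits.

**Speedup increases influence.** Suppose that $f\le n/3$, $n\le d^{1/3}$, and $L\Delta/\epsilon$ is polylogarithmic in $d$ and at least $4\log^2d/c_*$. Give each worker $T=\sigma^2/(g\epsilon)$ gradients, where $g\ge1$ is the desired speedup. Assume that $T$ and $n/(fg)$ exceed a suitable power of $\log d$. Theorem 1(a) with $\eta=1/4$ and Theorem 3 with $\eta=1/n$ then show that the optimal influence is $gf/n$, up to powers of $\log d$.

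**A weak adversary suffices.** In Theorem 1, the Byzantine workers follow the protocol on data fixed before the run, and they observe nothing about the other workers. The bound holds even if the server receives the raw data. Variance reduction, higher derivatives and audits of the computation therefore cannot circumvent it.

## 5. Additional Related Work & Discussion

**What remains untight.** The value $f/n$ and the exponents of $d$ and $T$ are sharp. The location of the threshold, and the decay beyond it, are determined only up to powers of $n$, $L\Delta/\epsilon$ and logarithms.

**Prescribed behaviors.** Theorem 1 concerns a worst-case loss, and its regions come from the proof. It rules out a general guarantee under the classical assumptions. It does not show that a given backdoor can be planted in a given network. Shumailov et al. (2021) give empirical evidence that control over sampling alone can plant backdoors.

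**Structure beyond convexity.** Every approximate critical point of our hard loss has a value within $\Delta/\log d$ of the minimum, so poor local minima are not the cause. It would be useful to identify conditions on neural losses that exclude the magnification used here.

---

## A. Skeleton of the Proof for Theorem 1

The hard loss is built in three stages: a magnifying surface, a valley along that surface, and an average over noisy data. Lemma 5 collects everything that the tracing argument needs.

### A.1 Preliminary Notations

The letters $c,C$ denote positive universal constants that may change from line to line. The constant $c_*$ is chosen after all of them, and $d$ is large.

Let $\psi(v)=6v^5-15v^4+10v^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. This function is $C^2$, has positive derivative on $(0,1)$, and is convex on $[0,1/2]$. It satisfies $\psi(1/4)<1/4$ and $\psi(1/2)=1/2$. Let $\Psi(v):=\int_0^v\psi$.

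For a large integer $D$, let $K:=\lfloor\frac12\log_2D\rfloor$, so that $\sqrt D/2\le2^K\le\sqrt D$.

### A.2 A Magnifying Surface

We first fold $\mathbb R^D$ into a bounded ball, with bounded curvature and nearly linear dimension. The tools are Fourier features (Rahimi and Recht, 2007) and random projection of manifolds (Baraniuk and Wakin, 2009).

**Lemma 1.** *There exist $D'\le CD\log D$ and a smooth map $\Phi:\mathbb R^D\to\mathbb R^{D'}$ such that, for all $y,v$,*

$$\|\Phi(y)\|\le2,\qquad\tfrac34\|v\|\le\|\Phi'(y)v\|\le2\|v\|,\qquad\|\Phi''(y)[v,v]\|\le2\|v\|^2.$$

For $\tau\in\mathbb R$ and $y\in\mathbb R^D$, define

$$\Gamma(\tau,y):=\big(\tau,\ y,\ \psi(\tau-1)\Phi(2y),\ \dots,\ \psi(\tau-K)\Phi(2^Ky)\big)\in\mathbb R^{1+D+KD'}.$$

We call the first coordinate of a point its *depth*. Let $\omega(\tau):=2^{\min\{\max\{\tau,0\},K\}}$. For a nonempty closed convex set $\mathcal C\subseteq\mathbb R^D$, let $\Sigma_{\mathcal C}:=\Gamma(\mathbb R\times\mathcal C)$. This set is closed, being a graph.

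**Lemma 2.** *There is a universal $\delta\in(0,1/5]$ such that the following hold.*

*(i) For $l=1,2$, the $l$-th derivative of $\Gamma$ at $(\tau,y)$ in the direction $(\dot\tau,\dot y)$ has norm at most $C(|\dot\tau|+\omega(\tau)\|\dot y\|)^l$.*

*(ii) If $P=\Gamma(\tau,y)$ and $P'=\Gamma(\tau',y')$ satisfy $\|P-P'\|\le5\delta$, then*

$$|\tau-\tau'|+\omega(\tau)\|y-y'\|\le C\|P-P'\|.$$

*(iii) Each $\theta$ at distance less than $2\delta$ from $\Sigma_{\mathcal C}$ has a unique nearest point $P(\theta)$ in $\Sigma_{\mathcal C}$, and $\mathrm{dist}(\cdot,\Sigma_{\mathcal C})^2$ has gradient $2(\theta-P(\theta))$ there. Two such points with $\|\theta-\theta'\|\le\delta$ satisfy $\|P(\theta)-P(\theta')\|\le2\|\theta-\theta'\|$.*

Part (iii) says that $\Sigma_{\mathcal C}$ has positive reach in the sense of Federer (1959). It implies that

$$W_{\mathcal C}(\theta):=\psi\big(\mathrm{dist}(\theta,\Sigma_{\mathcal C})^2/\delta^2\big)$$

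has a gradient that is bounded by $C$ and $C$-Lipschitz. This gradient vanishes at distance at least $\delta$ from $\Sigma_{\mathcal C}$. Elsewhere it is a nonnegative multiple of $\theta-P(\theta)$.

### A.3 A Valley Along the Surface

Reversing the slope outside a channel is an idea of Hirsch et al. (1989) and Vavasis (1993). Define functions $a$ and $b$ by $a(0)=0$, $b(-1)=1$ and

$$a'(\tau)=-1+2\psi(\tau-K-2),\qquad b'(\tau)=2\psi(\tau+1)-2\psi(\tau-K-2).$$

Then $0\le b'\le2$ and $1\le b\le2K+7$. Moreover, $a'+b'=1$ on $[0,\infty)$.

Let $\mathcal C$ be the closed ball with center $x\in\mathbb R^D$ and radius $\varrho\in[1/8,1/4]$. For a point $\theta$ of depth $\tau$, put $e:=\theta-(\tau,x,0)$ and

$$h_{x,\varrho}(\theta):=a(\tau)+b(\tau)W_{\mathcal C}(\theta)+\Psi\big(\sqrt{1+\|e\|^2}-8\tau\big).$$

The last term funnels shallow points into the valley. The function $h_{x,\varrho}$ is coercive, and its gradient is bounded by $CK$ and is $CK$-Lipschitz.

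**Lemma 3.** *There is a universal $c_0>0$ with the following property. If $\|\nabla h_{x,\varrho}(\theta)\|\le2c_0$, then $\tau>K+2$, $\mathrm{dist}(\theta,\Sigma_{\mathcal C})<\delta$, and $h_{x,\varrho}(\theta)\le\min h_{x,\varrho}+2$.*

### A.4 Averaging over the Data

For $s\le1/8$, let $\xi\sim\mathcal N(0,s^2I_D/D)$ and define

$$H_\mu(\theta):=\mathbb E\,h_{\mu+\xi,1/4}(\theta).$$

The integrand is jointly continuous with bounded gradient, so we may differentiate under the expectation.

The noise $\xi$ will be far larger than the finest scale $2^{-K}$ of the surface. The valley nevertheless survives averaging, because the noise along any fixed direction is only $s/\sqrt D$.

**Lemma 4.** *With $\varrho=\sqrt{1/16-s^2}$, we have everywhere*

$$|H_\mu-h_{\mu,\varrho}|\le CKs,\qquad\|\nabla H_\mu-\nabla h_{\mu,\varrho}\|\le CK\sqrt s.$$

Take $D=\lfloor cd/\log^2d\rfloor$, so that $1+D+KD'\le d$. Extend all objects to $\mathbb R^d$ by ignoring the unused coordinates. Take $s=c/K^2$, small enough that the two bounds of Lemma 4 are at most $1$ and $c_0$ respectively. Call $\mu$ *typical* if $0.9\le\|\mu\|\le1.1$.

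**Lemma 5.** *There exist a universal $C_0\ge4$, an open set $\mathcal T\subseteq\mathbb R^d$, and a Borel map $Y$ from $\mathbb R^d$ to the unit ball of $\mathbb R^D$, none depending on $\mu$, such that the following hold.*

*(i) Each $\nabla h_{x,1/4}$ is bounded by $C_0\log d$ and is $(C_0\log d)$-Lipschitz.*

*(ii) For typical $\mu$, $H_\mu$ has a minimum and $H_\mu(0)-\min H_\mu\le C_0\log d$. Every $\theta$ with $\|\nabla H_\mu(\theta)\|\le c_0$ satisfies*

$$\theta\in\mathcal T,\qquad\langle Y(\theta),\mu\rangle\ge1/3,\qquad H_\mu(\theta)\le\min H_\mu+4.$$

*(iii) If $\theta,\theta'$ are at distance less than $\delta$ from $\mathcal T$ and $\|\theta-\theta'\|\le\delta$, then*

$$\|Y(\theta)-Y(\theta')\|\le C_0\|\theta-\theta'\|/\sqrt D.$$

## B. Proof of the Lower Bound

### B.1 Proof of Lemma 1

Let $\Phi_0(y):=2^{-D/2}\big(e^{\mathrm i\langle\varsigma,y\rangle}\big)_{\varsigma\in\{\pm1\}^D}$, viewed as a real vector. Even moments of Rademacher sums are at most the corresponding Gaussian moments. By Hölder's inequality,

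$$\|\Phi_0^{(j)}(y)[v_1,\dots,v_j]\|^2=\mathbb E_\varsigma\prod_{l\le j}\langle\varsigma,v_l\rangle^2\le(2j-1)!!\prod_{l\le j}\|v_l\|^2,$$

with equality for $j=0,1$.

Let $\mathcal S$ consist of the vectors $\Phi_0^{(j)}(y)[v,\dots,v]$ with $j\le2$, $y\in\mathbb R^D$ and $\|v\|\le1$. This set contains $0$ and has diameter at most $4$. By periodicity, it is the union of three $C$-Lipschitz images of the product of $[0,2\pi]^D$ with the unit ball. It therefore has $\varepsilon$-covers of size $(CD/\varepsilon)^{2D}$ for $\varepsilon\le4$. Dudley's inequality gives, for a standard Gaussian vector $g$,

$$\mathbb E\sup_{z\in\mathcal S}|\langle g,z\rangle|\le C\sqrt{D\log D}.$$

The matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) states that a standard Gaussian matrix $\mathsf G$ with $D'$ rows satisfies

$$\mathbb E\sup_{z\in\mathcal S}\Big|\|\mathsf Gz\|-\sqrt{D'}\|z\|\Big|\le C\,\mathbb E\sup_{z\in\mathcal S}|\langle g,z\rangle|.$$

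For $D'=\lceil CD\log D\rceil$, some realization of $\mathsf G/\sqrt{D'}$ thus changes every norm in $\mathcal S$ by at most $1/4$. Its composition with $\Phi_0$ has the stated properties, since $\sqrt3+1/4<2$. ∎

### B.2 Proof of Lemma 2

**(i)** The block $\psi(\tau-j)\Phi(2^jy)$ and its first two derivatives vanish unless $j<\tau$, in which case $2^j\le\omega(\tau)$. Derivatives of $\psi$ are nonzero in at most one block. Lemma 1 and a geometric sum give the claim.

**(ii)** Clearly $|\tau-\tau'|\le\|P-P'\|$. By (i),

$$\varepsilon:=\|\Gamma(\tau,y)-\Gamma(\tau,y')\|\le C\|P-P'\|,$$

and this is at most $1/16$ for small $\delta$. Taylor's formula and Lemma 1 give

$$\|\Phi(z)-\Phi(z')\|\ge\|z-z'\|/4\quad\text{whenever }\|z-z'\|\le1/2.\tag{1}$$

Let $j_*:=\max\{0,\min\{K,\lfloor\tau\rfloor-1\}\}$. We show by induction that $2^j\|y-y'\|\le4\varepsilon$ for $0\le j\le j_*$. The case $j=0$ holds because $y$ is a block of $\Gamma$. If the claim holds for $j-1$, then $2^j\|y-y'\|\le8\varepsilon\le1/2$. Since $\psi(\tau-j)=1$, applying (1) to block $j$ proves the claim for $j$. We conclude using $2^{j_*}\ge\omega(\tau)/4$.

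The constants obtained so far remain valid if $\delta$ is decreased.

**(iii)** Let $P,P'$ be any nearest points to $\theta,\theta'$. Then $\|P-P'\|\le5\delta$. Let $\pi:[0,1]\to\Sigma_{\mathcal C}$ be the image under $\Gamma$ of the segment between their parameters. Along this segment, $\omega$ varies by at most a factor $2$. By (i) and (ii), $\|\pi''\|\le C\|P-P'\|^2$.

Optimality of $P$ gives $\langle\theta-P,\pi'(0)\rangle\le0$. Hence, for small $\delta$,

$$\langle\theta-P,P'-P\rangle\le2\delta C\|P-P'\|^2\le\tfrac14\|P-P'\|^2.$$

Adding the symmetric inequality gives $\frac12\|P-P'\|^2\le\|\theta-\theta'\|\,\|P-P'\|$. This proves the Lipschitz bound, and taking $\theta'=\theta$ proves uniqueness.

Finally, the increment of the squared distance from $\theta$ to $\theta'$ lies between $\|\theta'-P'\|^2-\|\theta-P'\|^2$ and $\|\theta'-P\|^2-\|\theta-P\|^2$. Both equal $2\langle\theta-P,\theta'-\theta\rangle+O(\|\theta'-\theta\|^2)$, which gives the gradient. ∎

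### B.3 Proof of Lemma 3

Drop the subscripts. Let $\varepsilon:=\|\nabla h(\theta)\|$ be small, let $\mathbf e_1$ be the unit vector in the depth direction, and let $\varphi:=\psi(\sqrt{1+\|e\|^2}-8\tau)$. Then

$$\nabla h=(a'+b'W-8\varphi)\,\mathbf e_1+b\,\nabla W+\varphi\,\frac{e}{\sqrt{1+\|e\|^2}}.\tag{2}$$

**The funnel term is small.** We claim that $\varphi\le C\varepsilon$.

First let $\tau<1/2$. If $\nabla W\ne0$, then $P(\theta)$ has depth less than $1$. It is therefore the projection of $\theta$ on the convex set $(-\infty,1]\times\mathcal C\times\{0\}\subseteq\Sigma_{\mathcal C}$, which contains $(\tau,x,0)$. Thus $\langle\nabla W,\mathbf e_1\rangle=0$ and $\langle\nabla W,e\rangle\ge0$.

If $\|e\|\le\delta/2$, then $W<1/4$, and the first coordinate of (2) is at most $-1/2$. This is impossible for small $\varepsilon$. So $\|e\|>\delta/2$, and the inner product of (2) with $e/\|e\|$ gives $\varepsilon\ge c\varphi$.

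Now let $\tau\ge1/2$. If $\mathrm{dist}(\theta,\Sigma_{\mathcal C})<\delta$, then $P(\theta)$ has at most $\tau+\delta$ nonzero $\Phi$-blocks. Consequently,

$$\sqrt{1+\|e\|^2}\le1+\delta+\tfrac14+2\sqrt{\tau+\delta}\le7\tau,$$

and the funnel term vanishes. Hence $\varphi>0$ implies $\nabla W=0$, and it also implies $\|e\|\ge1$. The same inner product again gives $\varepsilon\ge c\varphi$.

This proves the claim. Since $\varphi=1$ when $\tau\le0$, we also have $\tau>0$.

**The other two terms are separately small.** We now have $\|(a'+b'W)\mathbf e_1+b\nabla W\|\le C\varepsilon$. If $\nabla W\ne0$, let $v$ be the tangent vector $\partial_\tau\Gamma$ at $P(\theta)$. Otherwise let $v=\mathbf e_1$. In both cases $\langle v,\mathbf e_1\rangle=1$, $\langle v,\nabla W\rangle=0$ and $\|v\|\le C$. Taking the inner product with $v$ gives the first inequality below, and the second follows:

$$|a'+b'W|\le C\varepsilon,\qquad b\|\nabla W\|\le C\varepsilon.\tag{3}$$

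**Locating the point.** If $W\in[1/4,3/4]$, then $\|\nabla W\|\ge c$. If $W>3/4$, then $a'+b'W=1-b'(1-W)\ge1/2$. Both cases contradict (3). Therefore $W<1/4$ and $\mathrm{dist}(\theta,\Sigma_{\mathcal C})<\delta$.

Now $a'+b'W\le-1/2$ if $\tau\le K+2$, and $a'+b'W=1$ if $\tau\ge K+3$. By (3), $K+2<\tau<K+3$.

It follows that the funnel term vanishes and $a(\tau)\le\min a+1\le\min h+1$. Convexity of $\psi$ on $[0,1/2]$ gives $\psi(v)\le v\psi'(v)$ there, and hence $W\le\|\nabla W\|$. By (3), $bW\le1$ for small $\varepsilon$. ∎

### B.4 Proof of Lemma 4

Fix $\theta$ of depth $\tau$. Let $W$ correspond to the ball with center $\mu$ and radius $\varrho$, and $W_\xi$ to the ball with center $\mu+\xi$ and radius $1/4$. The two funnel terms differ by at most $\|\xi\|$, and $b\le CK$. For the first bound, it thus suffices to prove $\mathbb E|W_\xi-W|\le Cs$.

Let $\mathcal Y$ be the set of $y$ such that $\|\theta-\Gamma(\tau',y)\|<\delta$ for some $\tau'$. This set does not depend on $\xi$. By Lemma 2(ii), its diameter is at most $C/\omega(\tau)$.

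If $\mathcal Y$ has no point within distance $2$ of $\mu$, then $W=W_\xi=1$ unless $\|\xi\|\ge1$. That event has probability at most $s^2$, and we are done.

Otherwise, fix $y_0\in\mathcal Y$ with $\|y_0-\mu\|\le2$. The equations of the two balls differ by

$$E(y):=\big(\|y-\mu-\xi\|^2-\tfrac1{16}\big)-\big(\|y-\mu\|^2-\varrho^2\big)=-2\langle y-\mu,\xi\rangle+\|\xi\|^2-s^2.$$

Both radii are at least $1/8$, so a point $y$ of either ball is within $4|E(y)|$ of the other. Also,

$$\sup_{\mathcal Y}|E|\le|E(y_0)|+C\|\xi\|/\omega(\tau).$$

By Lemma 2(i), the distances from $\theta$ to the two surfaces, each capped at $\delta$, differ by at most $C\omega(\tau)\sup_{\mathcal Y}|E|$. Therefore

$$|W_\xi-W|\le C\big(\omega(\tau)|E(y_0)|+\|\xi\|\big).$$

We have $\mathbb E|E(y_0)|\le(4s+\sqrt2s^2)/\sqrt D$ and $\omega(\tau)\le\sqrt D$. This proves the first bound.

A function bounded by $A$ in absolute value, with an $L'$-Lipschitz gradient, has squared gradient norm at most $4AL'$. Applying this to $H_\mu-h_{\mu,\varrho}$ proves the second bound. ∎

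### B.5 Proof of Lemma 5

Part (i) holds because $K\le C\log d$.

Let $\Sigma:=\Sigma_{\mathbb R^D}$. Let $\mathcal T$ consist of the points of depth greater than $K+2$ at distance less than $\delta$ from $\Sigma$. If $\mathrm{dist}(\theta,\Sigma)<2\delta$, let $y(\theta)$ be the $y$-block of the nearest point in $\Sigma$, and let $Y(\theta)$ be its projection on the unit ball. Elsewhere, set $Y=0$.

In part (iii), both nearest points have depth greater than $K$, where $\omega=2^K\ge\sqrt D/2$. The claim follows from Lemma 2(ii) and (iii).

For part (ii), $H_\mu$ is within $1$ of the coercive function $h_{\mu,\varrho}$, so it has a minimum. The bound on the gap follows from $h_{\mu,\varrho}(0)\le4$ and $h_{\mu,\varrho}\ge-(K+3)$.

If $\|\nabla H_\mu(\theta)\|\le c_0$, then Lemma 3 applies to $h_{\mu,\varrho}$. It gives $\theta\in\mathcal T$ and the bound on $H_\mu(\theta)$. It also places $\theta$ within $\delta$ of some $\Gamma(\tau',y')$ with $\|y'-\mu\|\le1/4$. By Lemma 2(ii), $\|y(\theta)-\mu\|\le1/4+C2^{-K}\le0.3$. Thus $\langle y(\theta),\mu\rangle\ge0.9\cdot0.6$ and $\|y(\theta)\|\le1.4$, which gives $\langle Y(\theta),\mu\rangle\ge1/3$. ∎

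### B.6 Proof of Theorem 1

**The problems.** Set

$$\eta':=\frac\eta{10},\qquad G:=\frac{\sqrt{\epsilon/\eta'}}{c_0},\qquad\ell:=\frac{\Delta}{C_0G\log d},\qquad p:=\frac1{T_o}\le1.$$

A data point is *blank* with probability $1-p$, and its loss is then zero. Otherwise it is $x\sim\mathcal N(\mu,s^2I_D/D)$, and its loss is $(G\ell/p)\,h_{x,1/4}(\theta/\ell)$. A stochastic gradient is the gradient of the loss of a fresh data point. The expected loss is

$$Q_\mu(\theta)=G\ell\,H_\mu(\theta/\ell).$$

For typical $\mu$, Lemma 5 gives $Q_\mu(0)-Q_\mu^*\le\Delta$. The smoothness constant is at most $(C_0G\log d)^2/\Delta$, and the variance is at most $(C_0G\log d)^2/p$. For small $c_*$, these are at most $L$ and $\sigma^2$, and moreover $r_o\le\delta\ell$.

From now on we measure lengths in units of $\ell$. Call $\theta$ *critical* if $\|\nabla H_\mu(\theta)\|\le c_0$. For typical $\mu$, resilience and Markov's inequality make $\widehat\theta$ critical with probability at least $1-\eta'$, under every attack. Critical points satisfy $Q_\mu-Q_\mu^*\le4G\ell\le\Delta/\log d$.

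**The tracing identity.** Draw $\mu\sim\mathcal N(0,I_D/D)$. It is typical except with probability $2e^{-cD}$.

We generate the data of worker $i$ from two independent objects. Its *pattern* lists the steps in which its data point is not blank. Its *tape* is an i.i.d. sequence $w_{i,1},w_{i,2},\ldots\sim\mathcal N(0,I_D)$. Its $l$-th non-blank point is $x_{i,l}=\mu+sw_{i,l}/\sqrt D$. Define

$$M:=\lceil3pT+4\log_2d\rceil,\qquad z_i:=\frac1{\sqrt M}\sum_{l\le M}w_{i,l},\qquad\Lambda:=s\sqrt{D/M}.$$

The *key* $z_i$ is a standard Gaussian vector.

An *overflow* occurs if some pattern contains more than $M$ steps. Even when a pattern is conditioned to be nonempty, its size is stochastically dominated by $1+\mathrm{Bin}(T,p)$. Hence overflow has probability at most $ne^{pT}2^{-M}\le d^{-3}e^{-pT}$.

Suppose that all workers follow the protocol on these data, and condition on patterns without overflow. Let $I$ be a set, determined by the patterns, that contains every worker with a nonempty pattern. Let

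$$V:=\sum_{i\in I}z_i-\Lambda\mu.$$

For $i\in I$ and $l\le M$,

$$\mathrm{Cov}(V,x_{i,l})=\Big(\frac{s}{\sqrt{DM}}-\frac\Lambda D\Big)I_D=0.$$

By joint Gaussianity, $V$ is independent of all these data points. The output is a function of these points and of independent coins, so $V$ is independent of $\widehat\theta$. Writing $Y=Y(\widehat\theta)$ and $S_i:=\langle Y,z_i\rangle$, we obtain

$$\sum_{i\in I}S_i=\Lambda\langle Y,\mu\rangle+\langle Y,V\rangle.\tag{4}$$

Given the patterns and $\widehat\theta$, the last term is a centered Gaussian with variance at most $|I|+s^2/M\le n+1$.

#### Part (a)

**The attacks.** Choose $B$ uniformly among the sets of $f$ workers. A *script* gives each worker of $B$ an independent tape and an independent pattern conditioned to be nonempty. Draw $N:=10d^22^k$ independent scripts, and denote their keys by $z_i^j$. In attack $j$, the workers of $B$ follow the protocol on the data of script $j$.

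Let $u:=\Lambda/(12n)$. The hypothesis on $k$ gives

$$u^2\ge\frac{c\,d}{n^2(1+T/T_o)\log^7d}\ge\frac c{c_*}\,k\log d.$$

For small $c_*$, it follows that

$$u>2C_0\delta,\qquad Nf\,e^{-u^2/2}\le d^{-5}.\tag{5}$$

Let $\mathcal R$ be the event that $\mu$ is typical and all script keys have norm at most $2\sqrt D$. Since $k\le c_*d/\log^8d$, we have $\mathbb P(\mathcal R^c)\le(2+Nf)e^{-cD}\le d^{-5}$.

**The regions.** Let $\mathrm{sc}_j(\theta):=\max_{i\in B}\langle Y(\theta),z_i^j\rangle$, and define

$$A_j:=\{\theta\text{ critical}:\ \mathrm{sc}_j(\theta)\ge2u\ \text{ and }\ \mathrm{sc}_l(\theta)<u\text{ for all }l\ne j\}.$$

On $\mathcal R$, Lemma 5(iii) shows that moving a critical point by less than $\delta$ changes each score by at most $2C_0\delta<u$. Every point at distance less than $\delta$ from $A_j$ therefore has $\mathrm{sc}_j>u$. In particular, the regions are at pairwise distance at least $\delta$.

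Condition on $\mu$, $B$ and the scripts. Let $q_j$ be the probability that attack $j$ outputs a point of $A_j$. Let $q_0$ be the attack-free probability that the output is at distance less than $\delta$ from some region. The attack-free output is independent of the script keys, so (5) gives

$$\mathbb E[\mathbf 1_{\mathcal R}\,q_0]\le d^{-5}.\tag{6}$$

**Success of an attack.** Fix $j$, and consider attack $j$ with all its ingredients random. Let $I$ be the set of workers with nonempty patterns, so that $B\subseteq I$ and $\mathbb E|I|\le f/\rho_o$.

Let $\mathcal G$ be the event that $\mu$ is typical, there is no overflow, $\widehat\theta$ is critical, and $\langle Y,V\rangle\ge-\Lambda/6$. In the absence of overflow, the last condition fails with probability at most $e^{-\Lambda^2/(72(n+1))}\le e^{-u^2/2}$. Hence $\mathbb P(\mathcal G)\ge1-2\eta'$.

Let $i^*$ be the least index that maximizes $S_i$ over $I$. On $\mathcal G$, identity (4) and Lemma 5(ii) give $S_{i^*}\ge\Lambda/(6n)=2u$.

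The joint probability of $B$ and the $n$ patterns depends on $B$ only through the factor $\mathbf 1\{B\subseteq I\}$. Therefore, given $\mu$ and the patterns, tapes and coins used in the run, $B$ is a uniform $f$-subset of $I$. These variables determine $\mathcal G$ and $i^*$. By the Cauchy–Schwarz inequality,

$$\mathbb P(\mathcal G,\ i^*\in B)=\mathbb E\Big[\frac f{|I|}\mathbf 1_{\mathcal G}\Big]\ge\frac{f\,\mathbb P(\mathcal G)^2}{\mathbb E|I|}\ge(1-4\eta')\rho_o.$$

The keys of the other scripts are independent of this run. By (5), one of their scores reaches $u$ with probability at most $d^{-5}$. Consequently,

$$\mathbb E[\mathbf 1_{\mathcal R}\,q_j]\ge(1-4\eta')\rho_o-2d^{-5}.\tag{7}$$

**Final step.** Since $\eta'\rho_o\ge1/(10d^2)$, inequalities (6) and (7) give

$$\mathbb E\Big[\mathbf 1_{\mathcal R}\Big(\frac1N\sum_{j=1}^Nq_j-d^2q_0\Big)\Big]\ge(1-5\eta')\rho_o>0.$$

Fix $\mu$, $B$ and scripts for which the random variable is at least this large. Then $\mathcal R$ holds, $q_0\le d^{-2}$, and the average of the $q_j$ is at least $(1-5\eta')\rho_o$. As $q_j\le1$, at least $\eta'\rho_oN\ge2^k$ indices have $q_j\ge(1-6\eta')\rho_o$. We keep $2^k$ of them.

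For a retained index $j$, the test $(1-\mathrm{dist}(\cdot,A_j)/\delta)_+$ shows that

$$\mathrm{Inf}_{r_o}\ge(1-\eta)\rho_o-d^{-2}\ge(1-2\eta)\rho_o.$$

#### Part (b)

Consider the attack-free run with random $\mu$, and take $I=\{1,\dots,n\}$. Here $M\ge pT\ge d$, so $\Lambda\le1$ and overflow has probability at most $e^{-d}$.

Let $\chi(\theta):=(1-\mathrm{dist}(\theta,\mathcal T)/\delta)_+$. Let $X$ equal $\chi(\widehat\theta)$ if there is no overflow, and $0$ otherwise. Put $S:=\sum_iS_i$.

With probability at least $1-2\eta'\ge0.9$, we have $X\langle Y,\mu\rangle\ge1/3$. This quantity is always at least $-\|\mu\|$. By (4),

$$\mathbb E[XS]=\Lambda\,\mathbb E[X\langle Y,\mu\rangle]\ge\Lambda\big(0.3-0.11-\mathbb E(\|\mu\|-1.1)_+\big)\ge\Lambda/6.\tag{8}$$

**Small influence makes each key look independent.** Let $g:\mathbb R\to[-1,1]$ be $1$-Lipschitz, and let $\|z\|\le2\sqrt D$. The function $\theta\mapsto\chi(\theta)g(\langle Y(\theta),z\rangle)$ is $C$-Lipschitz. For two points more than $\delta$ apart, this follows from boundedness. For closer points, it follows from Lemma 5(iii) if $\chi$ is positive at both, and from the Lipschitz property of $\chi$ otherwise. A universal affine rescaling thus makes this function an $r_o$-test.

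Fixing $\mu$ and the pattern and tape of worker $i$ defines an attack by that worker. We apply Definition 2 to this attack with $z=z_i$, and then average. With $S':=\langle Y,z'\rangle$ for an independent standard Gaussian vector $z'$, we obtain

$$\mathbb E[Xg(S_i)]\le\mathbb E[Xg(S')]+C\big(\mathrm{Inf}_{r_o}+e^{-cD}\big).\tag{9}$$

The exponential term accounts for overflow, atypical $\mu$ and long keys.

**Truncation.** Let $u:=1+\sqrt{10\log M}$. Let $g_1(v)$ be $v/u$ clipped to $[-1,1]$, and let $g_2(v):=\min\{1,(|v|-u+1)_+\}$. By symmetry, $\mathbb E[Xg_1(S')]=0$. By the Gaussian tail bound, $\mathbb E[Xg_2(S')]\le2M^{-5}$. Pointwise,

$$S\le u\sum_ig_1(S_i)+2nu\sum_ig_2(S_i)+(S-nu)_+.$$

Indeed, if all $|S_i|\le u$, the first term equals $S$. Otherwise, the first two terms sum to at least $nu$.

Since $\Lambda\le1$, $n\ge3$ and $u\ge2$, identity (4) gives

$$\mathbb E[X(S-nu)_+]\le\mathbb E\big[X(\langle Y,V\rangle-nu+2)_+\big]+\mathbb E(\|\mu\|-2)_+\le\sqrt{n+1}\,e^{-u^2/2}+e^{-cD}.$$

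Combining these bounds with (8) and (9),

$$\Lambda/6\le Cn^2u\big(\mathrm{Inf}_{r_o}+e^{-cD}+M^{-5}\big).$$

As $\Lambda/(n^2u)\ge M^{-3}$, the last term can be absorbed into the left side. Finally, $\Lambda\ge c\sqrt{dT_o/T}/\log^3d$, $u\le C\sqrt{\log T}$, $T\ge d$ and $e^{-cD}\le e^{-\sqrt d}$. This proves the claim. ∎

## C. Proofs of the Upper Bounds and of Corollary 1

### C.1 Proof of Theorem 2

Let $\alpha:=1-\beta=8\gamma L\le1$. Fix a set $\mathcal H$ of $n-f$ honest workers, and let a bar denote the average over $\mathcal H$. All second moments below are finite, by induction on $t$.

**Momentum drift.** Let $e_t^{(i)}:=\alpha\sum_{l\le t}\beta^{t-l}u_l^{(i)}$ be the noise in the momentum of worker $i$. The noises are martingale differences and are conditionally independent across workers. Thus $\mathbb E\|e_t^{(i)}\|^2\le\alpha\sigma^2$ and $\mathbb E\|\overline e_t\|^2\le\alpha\sigma^2/(n-f)$. Since $m_t^{(i)}-\overline m_t=e_t^{(i)}-\overline e_t$, robustness of $F$ gives

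$$\mathbb E\|R_t-\overline m_t\|^2\le\kappa\alpha\sigma^2.\tag{10}$$

**Momentum deviation.** Set $\theta_l=0$ and $R_l=0$ for $l\le0$. Then

$$R_t-\nabla Q(\theta_t)=(R_t-\overline m_t)+\overline e_t-\beta^t\nabla Q(0)+v_t,$$

where $v_t:=\alpha\sum_{j\ge0}\beta^j\big(\nabla Q(\theta_{t-j})-\nabla Q(\theta_t)\big)$. The update rule gives

$$\mathbb E\|\theta_t-\theta_{t-j}\|^2\le2\gamma^2j\Big(\sum_{l=t-j}^{t-1}\mathbb E\|R_l\|^2+d\nu^2\Big).$$

We use Jensen's inequality, smoothness, and the bounds $\alpha\sum_jj\beta^j\le1/\alpha$ and $\alpha\sum_jj^2\beta^j\le2/\alpha^2$. They yield

$$\sum_{t\le T}\mathbb E\|v_t\|^2\le\frac{4\gamma^2L^2}{\alpha^2}\sum_{t\le T}\mathbb E\|R_t\|^2+\frac{2\gamma^2L^2}{\alpha}Td\nu^2.$$

Also $\sum_t\beta^{2t}\|\nabla Q(0)\|^2\le2L\Delta/\alpha$. The squared norm of a sum of four vectors is at most four times the sum of their squared norms. Substituting $\alpha=8\gamma L$, we get

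$$\sum_{t\le T}\mathbb E\|R_t-\nabla Q(\theta_t)\|^2\le32T\gamma L\overline\kappa\sigma^2+\frac\Delta\gamma+T\gamma Ld\nu^2+\frac14\sum_{t\le T}\mathbb E\|R_t\|^2.\tag{11}$$

**Growth of the loss.** Smoothness and the independence of $\zeta_t$ imply

$$\frac2\gamma\,\mathbb E[Q(\theta_{t+1})-Q(\theta_t)]\le\mathbb E\Big[-\|\nabla Q(\theta_t)\|^2-(1-\gamma L)\|R_t\|^2+\|R_t-\nabla Q(\theta_t)\|^2\Big]+\gamma Ld\nu^2.$$

Summing over $t$, and using (11) and $\gamma L\le1/8$, gives

$$\mathbb E\|\nabla Q(\widehat\theta)\|^2\le\frac{3\Delta}{\gamma T}+32\gamma L\overline\kappa\sigma^2+2\gamma Ld\nu^2.$$

Each term is at most $\epsilon/3$, which proves resilience.

**Influence.** Past perturbations are determined by the iterates and messages. We can therefore write the attack as a randomized function of iterates, messages and honest gradients.

Consider a reference process with the same attack, in which the server uses $\overline m_t$ in place of $R_t$. The law $\Pi$ of its output depends neither on the attack nor on $\mathcal H$. The two processes differ only in the conditional mean of the Gaussian vector $\theta_{t+1}$. By data processing, the chain rule for relative entropy, and (10),

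$$\mathrm{KL}\big(\mathrm{law}(\widehat\theta)\,\|\,\Pi\big)\le\sum_{t\le T}\frac{\mathbb E\|R_t-\overline m_t\|^2}{2\nu^2}\le\frac{T\kappa\alpha\sigma^2}{2\nu^2}=\mathcal K.$$

This bound also holds for the attack-free run. Two applications of Pinsker's inequality give $\mathrm{Inf}_0\le\sqrt{2\mathcal K}$.

Among $2^k$ disjoint sets, one has $\Pi$-probability at most $2^{-k}$. If an attack reaches it with probability at least $\rho$, data processing gives $\mathcal K\ge\rho k\log2-\log2$. ∎

### C.2 Proof of Theorem 3

The number of steps follows from Theorem 2, from $J=O(\log(2/\eta))$, and from $\epsilon\le L\Delta$.

**Probes.** Consider a probe made by all workers with $F$, or by an honest committee with plain averaging. Given the past, each aggregate has mean squared error at most $\epsilon'$. Its error thus exceeds $\sqrt\epsilon/10$ with probability at most $1/16$. The median norm is therefore within $\sqrt\epsilon/10$ of the true norm, except with probability $2^J16^{-J/2}=2^{-J}$.

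At least half of the recorded norms have an error as large as that of the median. Hence the median has mean squared error at most $2\epsilon'$.

**Resilience.** Whatever point the committee submits, acceptance contributes at most $2(\epsilon/4)+4\epsilon'$ to $\mathbb E\|\nabla Q(\widehat\theta)\|^2$. The fallback contributes at most $\epsilon'$. The total is less than $\epsilon$.

**Influence.** The committee meets $B$ with probability at most $bf/n$. Suppose that it does not. Except with probability $(J+2)2^{-J}\le\eta/2$, some candidate has gradient norm at most $\sqrt\epsilon/10$ and all $J+1$ probes are accurate. The selected point then has gradient norm at most $0.3\sqrt\epsilon$, and it is accepted.

Couple the attacked and attack-free runs so that they share the committee and, when it is honest, all the randomness of step 2. Their outputs agree unless the committee meets $B$ or one of the two runs rejects. Thus $\mathrm{Inf}_0\le bf/n+\eta$. ∎

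### C.3 Proof of Proposition 1

Let $w:=\epsilon/(8\Delta)\le L$ and $\widetilde Q(\theta):=Q(\theta)+\frac w2\|\theta\|^2$. This loss is $2L$-smooth and $w$-strongly convex, and its initial gap is at most $\Delta$. Its minimizer $\theta^\circ$ satisfies $w\|\theta^\circ\|^2\le2\Delta$.

Run Algorithm 1 on $\widetilde Q$ with $\nu=0$ and target $\widetilde\epsilon:=\min\{\epsilon/16,(wr\eta/2)^2\}$. By Theorem 2, $\lceil2T_1(\widetilde\epsilon)\rceil$ steps suffice.

Strong convexity gives $w\|\widehat\theta-\theta^\circ\|\le\|\nabla\widetilde Q(\widehat\theta)\|$. Hence $\|\nabla Q(\widehat\theta)\|\le2\|\nabla\widetilde Q(\widehat\theta)\|+\sqrt{2w\Delta}$, and

$$\mathbb E\|\nabla Q(\widehat\theta)\|^2\le8\widetilde\epsilon+4w\Delta\le\epsilon.$$

Moreover, $\mathbb E\|\widehat\theta-\theta^\circ\|\le r\eta/2$, with or without attack. The expectation of any $r$-test $\phi$ is thus within $\eta/2$ of $\phi(\theta^\circ)$ in both runs. ∎

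### C.4 Proof of Corollary 1

Take $\eta:=(\epsilon\log^2d)^{1/2}$, so that $\eta\to0$ and $\eta=d^{-o(1)}$. For large $d$, the general hypotheses of Theorem 1 hold, with $T_o=d^{o(1)}$ and $r_o\to\infty$. In particular, eventually $\mathrm{Inf}_{r_o}\le\mathrm{Inf}_r\le\mathrm{Inf}_0$.

If $0<a<1$, Theorem 1(a) with $k=1$ gives $\rho_r^*\ge(1-2\eta)f/n$. Theorem 3 with $b=1$ uses $d^{o(1)}$ steps and gives $\rho_r^*\le f/n+\eta$.

If $a>1$, Theorem 1(b) and Theorem 2 both give $d^{-(a-1)/2+o(1)}$.

For convex losses and $r>0$, Proposition 1 gives influence at most $\eta$ in $d^{o(1)}$ steps. ∎
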